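# Asymptotically Tight Worst-Case Bounds for Strategy-proof and Envy-free House Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the random assignment of $n$ objects to $n$ agents who may report any strict preferences and must each receive one object. Strategy-proofness and envy-freeness are understood in the sense of first-order stochastic dominance. Shende and Purohit proved that a mechanism with both properties cannot always give the agents their first choices, even when those choices are all distinct. We ask how many of the agents can get them.

The answer is essentially two. For every strategy-proof and envy-free mechanism there is a profile with distinct first choices at which the expected number of agents who receive their first choice is at most $2+O(n^{-1/3})$. One of the Pairwise Exchange mechanisms of Shende and Purohit attains $2$ at every such profile. We deduce that the best worst-case approximation of unit-sum social welfare by a strategy-proof and envy-free mechanism is $(2+o(1))/n$. We also show that every such mechanism has a profile with distinct first choices at which the average expected rank is within an additive constant of that under equal division.

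## 1 Introduction

In the house allocation problem, $n$ indivisible objects are assigned to $n$ agents on the basis of their rankings and without payments. Lotteries make fair treatment possible, but fairness, truthfulness and efficiency remain in conflict. Random Serial Dictatorship (RSD) is strategy-proof and ex-post efficient, but it creates envy. The Probabilistic Serial (PS) mechanism of Bogomolnaia and Moulin (2001) is envy-free and efficient, but it can be manipulated.

Shende and Purohit (2020) asked how much efficiency survives if we insist on both strategy-proofness and envy-freeness. They called a profile *contention-free* if all first choices are distinct. At such a profile, RSD and PS give every agent her first choice. They proved that no strategy-proof and envy-free mechanism always does so. They also constructed the *Pairwise Exchange* mechanisms, many of which have both properties and improve on equal division. The improvement is small, since these mechanisms never give an agent an object with probability above $2/n$.

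Basteck and Ehlers (2023) sharpened the impossibility. In the present model, their theorem says that at some contention-free profile, *some* agent receives her first choice with probability at most $2/n$. This statement concerns only the worst-served agent. It leaves room for a mechanism that serves almost everybody at every contention-free profile, whereas Pairwise Exchange serves at most two agents in expectation. Can a more elaborate mechanism do substantially better?

### 1.1 Our Contributions

We show that, in the worst case, it cannot. Our bounds come from a single contention-free profile, the *staircase*, in which agent $i$ ranks object $i$ first and the remaining objects in increasing order.

In Section 3 we consider strategy-proof and envy-free mechanisms that are also anonymous and neutral. At the staircase, they give *every* agent her first choice with probability less than $15/n$. They give her one of her top $k$ objects with probability at most $(k+21)/n$, while equal division gives $k/n$. Averaging removes the symmetry assumptions: every strategy-proof and envy-free mechanism has a contention-free profile at which the average expected rank is at least $(n+1)/2-21$.

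In Section 4 we find the sharp constant. Every strategy-proof and envy-free mechanism has a contention-free profile at which at most $2+O(n^{-1/3})$ agents receive their first choice in expectation. By this measure, a Pairwise Exchange mechanism is asymptotically optimal among all strategy-proof and envy-free mechanisms. The same mechanism is asymptotically optimal for worst-case unit-sum welfare. The error term cannot be dropped for all $n$, since for three agents we construct a mechanism that guarantees $13/6$.

The proof compares two reports of one agent. We show that what she gains by raising her favorite object to the top equals what she would lose of object $1$ by lowering it equally far. She cannot lose more of object $1$ than she has, and she has little of it. The difficulty is to establish this equality for an arbitrary mechanism when the other agents report many different preferences.

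### 1.2 Other Related Work

The incompatibility of strategy-proofness, envy-freeness and ex-post efficiency was noted for three agents by Bogomolnaia and Moulin (2001) and proved in general by Nesterov (2017). The closest work to ours is Basteck and Ehlers (2023). Their bound assumes a weak form of non-wastefulness, which is automatic when every agent receives an object. They attain the bound with Random-Dictatorship-cum-Equal-Division, which is the Pairwise Exchange mechanism that we use as a benchmark. We recover their bound as the first step of an induction over all agents. Basteck and Ehlers (2026) give quantitative bounds on waste when there are outside options.

Filos-Ratsikas, Frederiksen and Zhang (2014) proved that RSD guarantees a $\Theta(n^{-1/2})$ fraction of the optimal unit-sum welfare, and that no truthful mechanism and no ordinal mechanism has a better order of guarantee. One of their hard instances has a staircase on about $\sqrt n$ agents. Our results show that adding envy-freeness to strategy-proofness costs a further factor of order $\sqrt n$. The picture differs for approximate notions. RSD and PS converge when objects have many copies (Che and Kojima, 2010), and RSD is envy-free up to a factor of $\sqrt2$ (Connor et al., 2026).

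Several of our tools are standard. The analysis of strategy-proofness through adjacent swaps goes back to Gibbard (1977) and was developed for assignment by Mennle and Seuken (2021). Taking alternating sums of a balance equation over the agents' reports is familiar from work on budget balance, as in Walker (1980).

## 2 Preliminaries

### 2.1 Model and Notation

The sets of agents and of objects are both $[n]=\{1,\dots,n\}$, where $n\ge3$, and $[0]=\emptyset$. A preference is a strict order of the objects, and a profile lists one preference for each agent. A mechanism $\varphi$ maps every profile to a doubly stochastic matrix $P$. The row $P_i$ is the allocation of agent $i$, and $P_i(S)=\sum_{a\in S}P_{i,a}$. We write $\mathbf 1_a$ for the unit vector of object $a$ and $\mathrm{top}_i$ for the first choice of agent $i$.

An *upper set* of a preference is the set of its $k$ best objects, for some $0\le k\le n$. The *natural order* is $\succ^0=\langle1,2,\dots,n\rangle$. For a set $U$ of objects, the preference $\succ^U$ lists $U$ in increasing order and then the other objects in increasing order. An agent who reports $\succ^U$ is said to *promote* $U$.

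A *swap* is an ordered pair of preferences that differ by exchanging two adjacent objects. The unordered pair of these objects is the *edge* of the swap. Any two preferences are joined by a sequence of swaps that exchanges only pairs on which they disagree, each pair once. We call such a sequence a *direct path*. A vector is *parallel* to the edge $\{a,b\}$ if it is a multiple of $\mathbf 1_a-\mathbf 1_b$. All our graphs have the objects as their vertices.

### 2.2 Properties of Mechanisms

**Incentives.** A mechanism is *strategy-proof* if no agent can increase her probability of an upper set of her true preference by misreporting.

**Fairness.** A mechanism is *envy-free* if $P_i(S)\ge P_j(S)$ at every profile, for all agents $i,j$ and every upper set $S$ of $\succ_i$. In particular, agents with equal reports receive equal allocations.

**Efficiency.** A profile is *contention-free* if the objects $\mathrm{top}_i$ are distinct. We define
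$$w(\varphi)=\min_{\text{contention-free profiles}}\ \sum_{i=1}^n P_{i,\mathrm{top}_i}.$$
Let $w_n$ be the maximum of $w(\varphi)$ over all strategy-proof and envy-free mechanisms.

Equal division has $w=1$. Our benchmark is the Pairwise Exchange mechanism $\varphi^{\mathrm{top}}$ given by
$$P_i=\frac1n(1,\dots,1)+\frac1{n(n-1)}\sum_{j\ne i}\big(\mathbf 1_{\mathrm{top}_i}-\mathbf 1_{\mathrm{top}_j}\big).\tag{1}$$
It is strategy-proof because $P_i-\frac1n\mathbf 1_{\mathrm{top}_i}$ does not depend on the report of $i$. It is envy-free because $P_i-\frac1{n-1}\mathbf 1_{\mathrm{top}_i}$ is the same for all $i$. It has $w(\varphi^{\mathrm{top}})=2$.

**Symmetry.** A mechanism is *anonymous* if it commutes with relabelings of the agents, and *neutral* if it commutes with relabelings of the objects. It is *symmetric* if it is both.

The *symmetrization* of $\varphi$ relabels agents and objects uniformly at random, applies $\varphi$, and restores the labels. It is symmetric, and it inherits strategy-proofness and envy-freeness, since these are linear inequalities. Its expected number of first choices at a profile is the average of that of $\varphi$ over the relabelings of the profile. The same holds for the average expected rank.

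## 3 An Impossibility Result for Every Agent

**Definition 3.1 (Staircase Profile).** In the *staircase profile*, every agent $i$ reports
$$\succ^{\{i\}}=\langle i,1,2,\dots,i-1,i+1,\dots,n\rangle.$$

**Theorem 3.2.** *Let $\varphi$ be strategy-proof, envy-free and symmetric, and let $P$ be its assignment at the staircase profile. Then:*

1. *$P_{i,i}<15/n$ for every agent $i$, and $\sum_i P_{i,i}<6.4$.*
2. *For every $k$, every agent receives one of her $k$ best objects with probability at most $(k+21)/n$.*

An agent's expected rank is the sum, over $0\le k<n$, of her probability of missing her $k$ best objects. Applying part 2 to the symmetrization therefore gives the following.

**Corollary 3.3.** *For every strategy-proof and envy-free mechanism there is a contention-free profile at which the average expected rank is at least $(n+1)/2-21$.*

Until the end of Section 4.2, and in Appendix A, we fix a strategy-proof, envy-free and symmetric mechanism.

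### 3.1 Menus and Exchange Rates

We start with an observation that also underlies the proofs of Shende and Purohit (2020).

**Lemma 3.4.** *Let $S$ be an upper set of agent $i$'s preference. Suppose that some agents, possibly including $i$, change their reports, and that $S$ is an upper set of all their old and new reports. Then $P_i(S)$ does not change.*

*Proof.* Let the agents change one at a time. When $j$ changes, strategy-proofness in both directions keeps $P_j(S)$ fixed. Envy-freeness in both directions gives $P_i(S)=P_j(S)$ before and after the change. ∎

The two preferences in a swap share all but one of their upper sets. Lemma 3.4 therefore has two consequences.

* **(S1)** If one or more agents with the same report all make the same swap, the change in the allocation of each of them is parallel to its edge.
* **(S2)** If an agent makes the swap $(\succ,\succ')$, the change in the allocation of any other agent who reports $\succ$ or $\succ'$ is parallel to its edge.

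Fix an agent $i$ and the reports of the others. Her *menu* is the set function $\rho$ for which $\rho(S)=P_i(S)$ whenever $S$ is an upper set of her report. It is well defined by Lemma 3.4. For any set function $f$ and distinct objects $x,y\notin A$, put
$$\lambda_f(A;x,y)=f(A\cup\{x\})+f(A\cup\{y\})-f(A)-f(A\cup\{x,y\}).$$
We write $\lambda=\lambda_\rho$ and call these numbers her *exchange rates*.

Suppose that she makes a swap which moves $x$ above $y$, and that $A$ is the set of objects ranked above both. Then her allocation changes by
$$\lambda(A;x,y)\,(\mathbf 1_x-\mathbf 1_y).\tag{2}$$
Strategy-proofness gives $\lambda(A;x,y)\ge0$.

### 3.2 The Effect of Other Agents on a Menu

We say that a set function $f$ *splits along* a graph $G$ if $\lambda_f(A;x,y)=0$ whenever $x$ and $y$ lie in different components of $G$.

Let $W$ be a set of agents other than $i$, and give each $j\in W$ a swap $(\succ_j,\succ_j')$. The *mixed difference* of a function $F$ of their reports is
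$$\sum_{V\subseteq W}(-1)^{|W\setminus V|}\,F\big((\succ'_j)_{j\in V},(\succ_j)_{j\in W\setminus V}\big).$$
Let $G$ be the graph formed by the edges of these swaps. Let $B$ be the set of agents outside $W\cup\{i\}$, which may be empty. Write $D_\beta$ for the mixed difference of agent $i$'s menu when all members of $B$ report $\beta$.

**Lemma 3.5.**

1. *If $(\beta,\beta')$ is a swap with edge $e$, then $D_{\beta'}-D_\beta$ splits along $G+e$.*
2. *If $\beta\in\{\succ_k,\succ'_k\}$ for some $k\in W$, then $D_\beta$ splits along $G$.*

*Proof.* In each case, let $f$ be the set function in the statement. Let $x,y$ lie in different components of the stated graph, and let $C$ be the component of $x$. Give agent $i$ a swap that moves $x$ above $y$, with $A$ ranked above both.

At every profile, $\sum_jP_j(C)=|C|$. Take the mixed difference of this identity in the swap of $i$, the swaps of $W$ and, in case 1, the joint swap of $B$. The right side becomes zero. By (2), agent $i$ contributes $\lambda_f(A;x,y)$ to the left side.

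Every other agent contributes zero, because a vector parallel to an edge of the graph sums to zero on $C$. For $j\in W$, pair the terms that differ only in $j$'s report and use (S1). For a member of $B$ in case 1, pair the terms that differ only in the reports of $B$ and use (S1). For a member of $B$ in case 2, pair the terms that differ only in $k$'s report and use (S2). ∎

Lemma 3.5 requires the members of $B$ to agree. We reach general profiles by *telescoping*. Let $F$ be a function of the reports of a set $J$ of agents, and fix a direct path from $\succ^0$ to $\succ_j$ for each $j\in J$. In each coordinate, the value at $\succ_j$ is the value at $\succ^0$ plus the differences along the path. Expanding all coordinates writes $F((\succ_j)_{j\in J})$ as a sum of mixed differences. Each term takes one swap from the path of each agent in some subset of $J$, while the rest of $J$ report $\succ^0$.

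Given the reports of the agents other than $i$, let $E_j$ be the set of pairs on which $\succ_j$ disagrees with $\succ^0$. A *selection* is a graph obtained by choosing at most one pair from each $E_j$, $j\ne i$.

**Lemma 3.6.** *Suppose that an agent $k\ne i$ makes a swap $(\succ_k,\succ_k')$ with edge $e$. The change in agent $i$'s menu is a sum of set functions, each of which splits along $G+e$ for some selection $G$.*

*Proof.* Telescope this change over the agents other than $i$ and $k$. Each term has the form $D_{\succ^0}$, where $k\in W$ has the edge $e$ and every other $j\in W$ has an edge in $E_j$. Now move $B$ along a direct path from $\succ^0$ to $\succ_k$:
$$D_{\succ^0}=D_{\succ_k}-\sum_{(\beta,\beta')\text{ on the path}}(D_{\beta'}-D_\beta).$$
Part 2 of Lemma 3.5 applies to the first term. Part 1 applies to each of the others, and the extra edge that it uses belongs to $E_k$. ∎

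### 3.3 Promotion Profiles

Suppose that each agent $j\neq i$ promotes a set $U_j$, and that these sets are pairwise disjoint and possibly empty. We call $(U_j)$ a *promotion profile*. An object that belongs to no $U_j$ is *free*.

Call the larger endpoint of an edge its *owner*. We use the following fact.

* **(G)** If every object owns at most one edge of a graph, then objects that own no edge lie in distinct components.

Indeed, consider the largest vertex on a simple path between two such objects. It would own two edges if it were interior, and one edge if it were an endpoint.

At a promotion profile, every pair in $E_j$ is owned by a member of $U_j$. Hence (G) applies to every selection, and the free objects lie in distinct components.

**Lemma 3.7.** *Let $x,y$ be distinct free objects. Let $\pi$ be the transposition of two consecutive objects $z,z+1$, at least one of which is free and different from $x$ and $y$. Then $\lambda(A;x,y)$ at $(U_j)$ equals $\lambda(\pi A;\pi x,\pi y)$ at $(\pi U_j)$.*

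*Proof.* Put $e=\{z,z+1\}$, and compare $\succ^{U_j}$ with the relabeled preference $\pi(\succ^{\pi U_j})$. They are equal if $U_j$ contains one of $z,z+1$. Otherwise they differ by a swap with edge $e$.

Make these swaps one at a time. Every graph that arises in Lemma 3.6 is contained in $G+e$ for some selection $G$ at the original profile. In $G$, the objects $x$, $y$ and a free endpoint of $e$ lie in three distinct components. So $G+e$ still separates $x$ from $y$, and $\lambda(A;x,y)$ does not change. Neutrality completes the proof. ∎

The next proposition is the main structural step. The promotions of all the other agents shift agent $i$'s exchange rates among the first few objects by a single common amount.

**Proposition 3.8.** *There are numbers $\ell_1,\dots,\ell_{n-1}\ge0$, depending only on the mechanism, with the following property. At any promotion profile at which all objects of $[t]$ are free, where $t\ge2$, there is a number $\Gamma$ such that*
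$$\lambda(A;x,y)=\ell_{|A|+1}+\Gamma\qquad\text{whenever }A\cup\{x,y\}\subseteq[t].$$
*If nobody promotes anything, then $\Gamma=0$.*

*Proof.* Let $\pi$ transpose $z$ and $z+1$, where $z<t$. It fixes every $U_j$. If $\{z,z+1\}\ne\{x,y\}$, Lemma 3.7 gives $\lambda(A;x,y)=\lambda(\pi A;\pi x,\pi y)$. If $\{z,z+1\}=\{x,y\}$, this equality is trivial. These transpositions generate all permutations of $[t]$, so the rates inside $[t]$ depend only on $|A|$. Define $\ell_{|A|+1}$ to be this rate when nobody promotes anything.

Now take distinct $x,y,z\in[t]\setminus A$. The quantity
$$\theta_f=\lambda_f(A\cup\{z\};x,y)-\lambda_f(A;x,y)$$
is, up to sign, the third difference of $f$ in $x,y,z$. It is therefore symmetric in $x,y,z$. So it vanishes if $f$ splits along a graph that separates some two of these three objects.

Move the other agents from $\succ^0$ to their reports along direct paths, one swap at a time. Every selection along the way puts $x,y,z$ in distinct components, and one more edge cannot join all three. By Lemma 3.6, $\theta_\rho$ never changes. It thus equals its initial value $\ell_{|A|+2}-\ell_{|A|+1}$. Consequently $\lambda(A;x,y)-\ell_{|A|+1}$ does not depend on $|A|$. ∎

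Put $L_t=\ell_1+\dots+\ell_{t-1}$. Let $Q$ be agent $i$'s allocation when she reports $\succ^0$ against a profile as in Proposition 3.8. If she lowers object $1$ to position $t$, then by (2) she loses $L_t+(t-1)\Gamma$ of that object. Rates and probabilities are nonnegative, so
$$0\le L_t+(t-1)\Gamma\le Q(1).\tag{3}$$
With no promotions and $t=n$, this gives
$$\ell_1+\dots+\ell_{n-1}\le 1/n.\tag{4}$$

### 3.4 Proof of Theorem 3.2

For $F\subseteq\{2,\dots,n\}$, consider the profile in which each $s\in F$ promotes $\{s\}$ and everyone else reports $\succ^0$. Let $P^F$ be its assignment, and let $Q^F$ be the common allocation of the agents outside $F$.

For $s\in F$, let $\Gamma_s^F$ be the number from Proposition 3.8 for agent $s$ when only the members of $F$ larger than $s$ promote their objects.

**Lemma 3.9.** *For every $s\in F$,*
$$P^F_s=Q^{F\setminus\{s\}}+\sum_{y<s}(\ell_y+\Gamma^F_s)(\mathbf 1_s-\mathbf 1_y).$$

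*Proof.* Agent $s$ receives $Q^{F\setminus\{s\}}$ if she reports $\succ^0$. Raising $s$ to the top uses the rates $\lambda([y-1];s,y)$ for $y<s$. By Proposition 3.8 with $t=s$, it suffices to show that these rates do not change when the members of $F$ smaller than $s$ move from $\succ^0$ to their reports.

Let them move along direct paths, whose edges lie inside $[s-1]$. In each graph $G+e$ of Lemma 3.6, the object $s$ owns no edge, and each larger object owns at most one. On a simple path from $s$ to $y<s$, the largest vertex would either be $s$ and own an edge, or be larger than $s$ and own two. So there is no such path, and the rates do not change. ∎

Write $F_t=\{t+1,\dots,n\}$ and $Q^t=Q^{F_t}$. The staircase corresponds to $F_1$. Define $g_1=0$ and
$$g_t=L_t+(t-1)\Gamma_t^{F_1}\quad(t\ge2),\qquad q_t=Q^t(t)+g_t,\qquad T_t=\sum_{s>t}q_s.$$
By (3), $g_t\le Q^t(1)$.

Let $1\le t<s$. Both $[s-1]$ and $[s]$ are upper sets of $\succ^{\{r\}}$ for every $r<s$. Lemma 3.4 therefore gives $Q^{F_t\setminus\{s\}}(s)=Q^s(s)$. By Lemma 3.9, $P^{F_t}_{s,s}=q_s$. In particular, $P_{s,s}=q_s$ at the staircase, and this also holds for $s=1$.

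Next let $j\le t$. An agent $s>t$ has the upper set $[j]\cup\{s\}$ and does not envy agent $1$, so $P^{F_t}_s([j])\ge Q^t([j])-q_s$. Agent $1$ envies nobody, so $P^{F_t}_s([j])\le Q^t([j])$. The agents' shares of $[j]$ sum to $j$. Hence
$$\frac jn\le Q^t([j])\le\frac{j+T_t}n\qquad(0\le j\le t).\tag{5}$$
It follows that $Q^t(y)\le(1+T_t)/n$ for all $y\le t$, and thus
$$q_t\le Q^t(t)+Q^t(1)\le\frac{2(1+T_t)}n.\tag{6}$$
Since $T_n=0$, the case $t=n$ is the bound $2/n$ of Basteck and Ehlers (2023). In general, (6) gives $1+T_{t-1}\le(1+2/n)(1+T_t)$. So $1+T_t<\exp(2)<7.4$ for all $t\ge0$. Together with (6), this proves part 1.

For part 2, envy-freeness, Lemma 3.4 and (5) show that at the staircase
$$P_i([j])\le Q^1([j])=Q^j([j])<\frac{j+6.4}n\qquad(j\ge1).$$
The $k$ best objects of agent $i$ form either $[k]$ or $[k-1]\cup\{i\}$. Using $P_{i,i}<15/n$ in the second case completes the proof. ∎

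## 4 Asymptotic Optimality of Pairwise Exchange

We now show that the agents' first-choice probabilities at the staircase exceed $2/n$ by a vanishing total amount.

**Theorem 4.1.** *There is an absolute constant $C$ such that every strategy-proof, envy-free and symmetric mechanism satisfies, at the staircase profile,*
$$\sum_{i=1}^n\max\Big\{P_{i,i}-\frac2n,\ 0\Big\}\le Cn^{-1/3}.$$
*Consequently, without any symmetry assumption,*
$$2\le w_n\le2+Cn^{-1/3}\qquad\text{for all }n\ge3.$$

The second statement follows from the first by symmetrization and from $w(\varphi^{\mathrm{top}})=2$. To prove the first, we bound the two terms of $q_t=Q^t(t)+g_t$ separately.

### 4.1 Agents Who Report the Natural Order

Set $\ell_n=0$.

**Lemma 4.2.** *For every $t\in[n]$, we have $Q^t(t)\le\frac1n+\ell_t+\frac7{nt}$.*

*Proof.* We claim that for each $F\subseteq F_t$ there is a number $H^F$ such that
$$Q^F(y)=\frac1n+\frac{|F|}{n-1}\,\ell_y+H^F\qquad\text{for all }y\le t.$$
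This holds for $F=\emptyset$. For $|F|=r\geq1$, Lemma 3.9 and feasibility of object $y$ give
$$(n-r)\,Q^F(y)=1-\sum_{s\in F}\big(Q^{F\setminus\{s\}}(y)-\ell_y-\Gamma^F_s\big).$$
By induction, the part of the right side that depends on $y$ is
$$r\Big(1-\frac{r-1}{n-1}\Big)\ell_y=\frac{r(n-r)}{n-1}\,\ell_y.$$
This proves the claim.

Take $F=F_t$ and sum over $y\le t$. Since $\ell_y\ge0$, inequality (5) gives $tH^{F_t}\le T_t/n<7/n$. The case $y=t$ of the claim now gives the lemma. ∎

### 4.2 Merging Promotions

Inequality (3) is strongest when few agents promote anything, because object $1$ is then shared by many agents with the same report. We will show that handing the same promoted objects to fewer agents barely changes $\Gamma$.

Let $m=(m_1,\dots,m_r)$ be a sequence of nonnegative integers with sum $|m|\le n-2$. Cut the last $|m|$ objects into consecutive blocks of these sizes, and let a different agent promote each nonempty block. Write $\Gamma(m)$ for the resulting number in Proposition 3.8. By anonymity, it does not depend on the names of the agents. Zero entries of $m$ may be deleted. In this notation,
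$$g_t=L_t+(t-1)\,\Gamma(1,\dots,1)\qquad(t\ge2),$$
where the sequence has $n-t$ ones.

Suppose that $|m|=n-t$ and that $m$ has $u$ nonzero entries. When agent $i$ reports $\succ^0$, there are $n-u\ge t$ agents with this report. So (3) gives
$$0\le L_t+(t-1)\Gamma(m)\le\frac1{n-u}\le\frac1t.\tag{7}$$
By (4), $0\le L_t\le1/t$. Hence
$$|\Gamma(m)|\le\frac1{t(t-1)}\le\frac2{t^2}.\tag{8}$$

**Lemma 4.3.** *The function $\Gamma(m)$ is affine in each entry of $m$ when the other entries are fixed.*

The proof is another application of Lemma 3.5 and is given in Appendix A.

**Lemma 4.4.** *Let $|m|=n-t$ with $t\ge4$. Let $m'$ be obtained from $m$ by replacing two consecutive entries $a,b$ by the single entry $a+b$. Then*
$$|\Gamma(m)-\Gamma(m')|\le2^{11}\,ab/t^4.$$

*Proof.* Regard $\Gamma$ as a function $\gamma$ of these two entries. By Lemma 4.3,
$$\gamma(x,y)=c_0+c_1x+c_2y+c_3xy.$$
Since $\gamma(1,0)=\gamma(0,1)$, we have $c_1=c_2$. Thus $\Gamma(m)-\Gamma(m')=\gamma(a,b)-\gamma(a+b,0)=c_3ab$.

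Let $h=\lfloor t/4\rfloor\ge t/8$. Then
$$c_3h^2=\gamma(a+h,b+h)-\gamma(a+h,b)-\gamma(a,b+h)+\gamma(a,b).$$
Each of these four profiles leaves at least $t/2\ge2$ objects free. By (8), each term has absolute value at most $8/t^2$. Therefore $|c_3|\le32/(t^2h^2)\le2^{11}/t^4$. ∎

*Proof of Theorem 4.1.* Let $t\ge4n^{2/3}$, and put $d=\lceil t^{3/2}/n\rceil$. Starting from $n-t$ blocks of size one, merge neighboring blocks to obtain $u=\lceil(n-t)/d\rceil$ blocks of size at most $d$.

The products $ab$ in these merges add up to the number of pairs of objects that end in a common block. This number is at most $n(d-1)/2\le t^{3/2}/2$. Lemma 4.4 and (7) therefore give
$$g_t\le\frac1{n-u}+t\cdot\frac{2^{11}}{t^4}\cdot\frac{t^{3/2}}2=\frac1{n-u}+2^{10}\,t^{-3/2}.$$
We have $u\le n/d+1\le2n^2t^{-3/2}\le n/4$, and so
$$\frac1{n-u}\le\frac1n+\frac{2u}{n^2}\le\frac1n+4t^{-3/2}.$$
Combining these bounds with Lemma 4.2, we obtain
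$$q_t\le\frac2n+\ell_t+\frac7{nt}+1028\,t^{-3/2}\qquad(t\ge4n^{2/3}).$$
Over this range of $t$, the terms $\ell_t$ sum to at most $1/n$ by (4). The last two terms sum to $O(n^{-1}\log n)$ and $O(n^{-1/3})$ respectively.

For $t<4n^{2/3}$, Theorem 3.2 gives $q_t<15/n$. These agents contribute at most $60n^{-1/3}$ in total. ∎

### 4.3 Social Welfare

Suppose that each agent has nonnegative utilities for the objects that sum to one and agree with her ranking. The *welfare ratio* of a mechanism is the infimum, over all such utility profiles, of its expected total utility divided by the largest total utility of any assignment.

**Corollary 4.5.** *Every strategy-proof and envy-free mechanism has welfare ratio at most $(2+Cn^{-1/3})/n$. The mechanism $\varphi^{\mathrm{top}}$ has welfare ratio at least $2/(n+1)$.*

*Proof.* For the first statement, take a contention-free profile that attains $w(\varphi)$, and let each agent's utility for her first choice tend to one. The ratio tends to $w(\varphi)/n$.

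For the second, let $\mu$ be an optimal assignment for the utilities $(u_i)$. Put $y_i=\max\{0,\,2u_i(\mu_i)-1\}\in[0,1]$. If $y_i>0$, then $\mu_i=\mathrm{top}_i$, and $u_i(\mu_i)-u_i(a)\ge y_i$ for every $a\ne\mu_i$.

Let $f_a$ be the fraction of agents whose first choice is $a$. By (1), agent $i$ has expected utility at least
$$\frac1n+\frac{(1-f_{\mu_i})\,y_i}{n-1}.$$
With $Y=\sum_i(1-f_{\mu_i})y_i\ge0$, the total expected utility is at least $1+Y/(n-1)$. Since $\sum_if_{\mu_i}=1$, twice the optimal welfare is at most
$$n+\sum_iy_i\le n+1+Y\le(n+1)\Big(1+\frac Y{n-1}\Big).\qquad∎$$

### 4.4 Three Agents

The mechanism $\varphi^{\mathrm{top}}$ need not be exactly optimal for a given $n$. Appendix B gives the construction behind the following proposition.

**Proposition 4.6.** *For $n=3$ there is a strategy-proof and envy-free mechanism with $w(\varphi)=13/6$.*

## 5 Conclusion

Strategy-proofness and envy-freeness together rule out almost all gains over equal division at a profile where the agents do not compete at all. We measured this loss by first choices at contention-free profiles and by unit-sum welfare. Under both worst-case measures, no strategy-proof and envy-free mechanism improves on Pairwise Exchange by more than a factor of $1+o(1)$.

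We have not determined the exact value of $w_n$, or whether it exceeds $2$ for large $n$. Our arguments use the two axioms exactly and require that every object be assigned. They also concern the worst case, and give no bound for typical profiles.

## Appendix A: Proof of Lemma 4.3

Fix all entries of $m$ except one. Give that entry its largest admissible value, which we may assume is positive. Let $U$ be its block, and let $k$ be the agent who promotes it. For $V\subseteq U$, let $R(V)$ be agent $i$'s rate $\lambda(\emptyset;1,2)$ when $k$ promotes only $V$ and the other blocks stay in place.

Lemma 3.7 with $z\ge3$ lets us move promoted objects past free ones without changing this rate. We may thus push all promoted objects to the end while keeping their order. This gives
$$R(V)=\ell_1+\Gamma(\dots,|V|,\dots).$$
It therefore suffices to show that $R(V)-R(\emptyset)$ is additive in $V$.

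Telescope over the agents other than $i$ and $k$, and fix one term. It is a mixed difference in the swaps of some set $W$ of agents. Let $h(\alpha,\beta)$ be this mixed difference of the rate $\lambda(\emptyset;1,2)$ when $k$ reports $\alpha$ and all agents outside $W\cup\{i,k\}$ report $\beta$. The term contributes $h(\succ^V,\succ^0)$ to $R(V)$, so it is enough to prove additivity for this function.

Let $G$ be the graph of the swaps of $W$. The objects $1$, $2$ and those of $U$ own no edge of $G$. By (G), they all lie in distinct components.

Let $\mathcal D$ be the set of preferences that rank the objects outside $U$ in increasing order. A direct path between members of $\mathcal D$ stays in $\mathcal D$, and every swap within $\mathcal D$ has an edge that meets $U$. For $s\in U$ and $\alpha\in\mathcal D$, let $r_s(\alpha)$ be the number of objects outside $U$ that $\alpha$ ranks above $s$.

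A swap *moves* $s$ if it changes $r_s$, that is, if its edge joins $s$ to an object outside $U$. A swap moves at most one element of $U$. If $r_s(\alpha)=r_s(\tilde\alpha)$, then no swap on a direct path from $\alpha$ to $\tilde\alpha$ moves $s$. All preferences and swaps below lie in $\mathcal D$.

**Claim A.1.** *For swaps $(\alpha,\alpha')$ and $(\beta,\beta')$,*
$$h(\alpha',\beta')-h(\alpha',\beta)-h(\alpha,\beta')+h(\alpha,\beta)=0$$
*unless both swaps move the same $s\in U$. Moreover, $h(\alpha',\alpha)=h(\alpha,\alpha)$.*

*Proof.* Let $e$ and $e'$ be the edges of the two swaps, and apply Lemma 3.5 to $W\cup\{k\}$. The edge $e$ meets $U$, so it cannot by itself join the components of $1$ and $2$. Part 2 of that lemma now gives the second statement.

By part 1, the displayed expression vanishes unless $G+e+e'$ connects $1$ to $2$. In that case, one of the two edges joins the component of $1$ to a third component, and the other joins this third component to that of $2$. Each edge has exactly one endpoint in $U$, and it lies in the third component. That component contains only one element of $U$, so both swaps move it. ∎

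For a swap $\tau=(\alpha,\alpha')$, put $\delta_\tau(\beta)=h(\alpha',\beta)-h(\alpha,\beta)$. Claim A.1 has three consequences.

1. If $\tau$ moves nothing, then $\delta_\tau$ is constant and vanishes at $\alpha$. Hence $\delta_\tau=0$.
2. If $\tau$ moves $s$, then $\delta_\tau(\beta)$ depends only on $r_s(\beta)$. It vanishes when $r_s(\beta)=r_s(\alpha)$.
3. If $(\beta,\beta')$ moves $s$, then $h(\alpha,\beta')-h(\alpha,\beta)$ depends on $\alpha$ only through $r_s(\alpha)$.

Now let $\tau=(\alpha,\alpha')$ and $\tilde\tau$ both move $s$, with the same initial value and the same final value of $r_s$. By item 2, the function $\delta_\tau-\delta_{\tilde\tau}$ is unchanged by swaps of $\beta$ that do not move $s$. By item 3, it is unchanged by those that do. So it is constant, and by item 2 it vanishes at $\alpha$. Thus $\delta_\tau=\delta_{\tilde\tau}$.

The effect of a swap on $h(\,\cdot\,,\succ^0)$ is therefore zero if the swap moves nothing. Otherwise it depends only on the element $s$ that is moved and on the two values of $r_s$. Summing along a path from $\succ^0$, we find functions $h_s$ with $h_s(r_s(\succ^0))=0$ such that
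$$h(\alpha,\succ^0)=h(\succ^0,\succ^0)+\sum_{s\in U}h_s\big(r_s(\alpha)\big).$$
For $\alpha=\succ^V$, we have $r_s(\alpha)=0$ if $s\in V$, and $r_s(\alpha)=r_s(\succ^0)$ otherwise. Hence
$$h(\succ^V,\succ^0)-h(\succ^0,\succ^0)=\sum_{s\in V}h_s(0),$$
which is additive in $V$. ∎

## Appendix B: Proof of Proposition 4.6

Give each agent $1/3$ of each of her two best objects. For each of the other two agents, also give her $1/6$ of the object that this agent ranks last. This is a Pairwise Exchange mechanism, and its rows and columns sum to one.

At a contention-free profile, add one more trade. Each agent points to the agent whose first choice is her own second choice. With three agents there is exactly one cycle. Each agent on it passes $1/3$ of her second choice along the cycle and receives $1/3$ of her first choice. The assignment remains doubly stochastic.

*Strategy-proofness.* An agent takes part in the extra trade exactly when the profile is contention-free and one of the others ranks her first choice second. Given the others' reports, this happens for at most one first choice $a^*$, and it does not depend on the rest of her report. Apart from shares that she cannot influence, she therefore receives either $1/3$ of each of two objects or $2/3$ of $a^*$. A truthful report places all of this $2/3$ on her two best objects, and it places the largest available amount on her best object.

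*Envy-freeness.* Subtract from every allocation the vector that contains $1/6$ of the last choice of each of the three agents. Each agent is left with $2/3$ on her two best objects and $-1/6$ on her last. No agent is left with more than $2/3$ on any pair of objects. Each agent is left with at least $1/3$ of her first choice. Another agent is left with more than $1/3$ of an object only if it is her own first choice at a contention-free profile. So there is no envy.

*First choices.* At a contention-free profile, the three subtracted shares contribute $1/2$ to the expected number of first choices. The basic shares contribute $1$, and the cycle contributes $1/3$ for each of its members. The total is at least $1/2+1+2/3=13/6$, with equality at the staircase. ∎
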